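# Selective Auto-labeling with Stratified Calibration: Failure, Repair, and a Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Labeling selects AI-generated labels with a controlled false labeling rate (FLR), using $n$ i.i.d. calibration points that the user draws from unlabeled data. Scores and group memberships are known before annotation, so the user could also stratify this draw, which can only reduce the variance of the observed error counts. We ask whether the guarantee survives. It does not: at small levels $\alpha$, two proportionally sampled strata can give an FLR of $1.06\alpha$ with arbitrarily large samples. However, the FLR never exceeds $\frac{e}{e-1}(1+\frac1n)\alpha$, and adding $\sqrt{2\alpha(n+1)}$ to the numerator of each $p$-value restores level $\alpha$ for every stratified design. For the design with one calibration point per score quantile, we determine the smallest sufficient offset to first order. It equals $\kappa^\star\sqrt{\alpha(1-\alpha)n}$, where $\kappa^\star\approx0.31$ comes from optimally stopping a Brownian bridge. If the error probability increases with the score, this design has FLR at most $(1+\frac1n)\alpha$ with no offset.

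## 1 Introduction

Selective auto-labeling keeps the machine-generated labels that appear reliable and sends the other instances to human annotators. Huang et al. [10] gave this practice a guarantee. Their method, Conformal Labeling, compares each uncertainty score with the scores of mislabeled calibration points. It then applies the Benjamini–Hochberg (BH) procedure [3] with a correction factor, and controls the FLR whenever the data are i.i.d.

They justify the i.i.d. assumption by a feature of the labeling problem: the user creates the calibration set by sampling from the unlabeled data. The sampling design is therefore a choice. A natural choice is proportional stratification by subject, predicted class, or uncertainty score. It introduces no distribution shift and reduces variance. In conformal prediction, it costs at most $1/n$ in coverage [4].

In this work, we ask whether **Conformal Labeling remains valid when the calibration set is stratified**. The difficulty is that BH selects more when the calibration set happens to contain few errors. Under i.i.d. sampling, this optimism is balanced by the runs in which BH falls back to a smaller, unusually clean set. Stratification can remove the fluctuations that provide the balance and leave those that cause the optimism.

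Our contributions are as follows.

- We show that stratification can inflate the FLR by a constant factor, even with two strata and large samples (Theorem 3.1).
- We bound the inflation for all stratified designs, and give an offset that restores finite-sample control (Theorem 3.2).
- We find the asymptotically smallest valid offset for score stratification, including its constant (Theorem 3.4). In particular, no offset of order $o(\sqrt n)$ is sufficient.
- We prove that score stratification needs no offset, up to a factor $1+1/n$, when the score ranks error probabilities correctly (Theorem 3.6).

## 2 Preliminaries

**Selective auto-labeling.** Each instance has an uncertainty score $S$ and an indicator $E$ that its auto-generated label is wrong. Write $P$ for the law of $(S,E)$. We assume that $S$ has a continuous distribution, which random tie-breaking ensures. We observe calibration pairs $(S_i,E_i)_{i\le n}$ and test scores $(S_{n+j})_{j\le m}$. The test pairs are i.i.d. from $P$ and independent of the calibration set. A selection $\mathcal R\subseteq\{1,\dots,m\}$ has
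$$\mathrm{FLR}=\mathbb E\Big[\frac{\sum_{j\in\mathcal R}E_{n+j}}{|\mathcal R|\vee1}\Big].$$

**Stratified calibration.** In a *stratified design*, the calibration pairs are independent, with
$$(S_i,E_i)\sim P_i,\qquad \frac1n\sum_{i=1}^nP_i=P .$$
This includes i.i.d. sampling. It also includes proportional stratification, in which a stratum of probability $k/n$ contributes exactly $k$ draws. In the *score-stratified design*, $P_i$ is $P$ conditioned on $S$ lying between its $(i-1)/n$ and $i/n$ quantiles.

Define the error count and its mean by
$$N(s)=\#\{i\le n:E_i=1,\ S_i<s\},\qquad \Lambda(s)=nP(E=1,\ S<s).$$
Every stratified design has $\mathbb EN(s)=\Lambda(s)$. By Cauchy–Schwarz, $\operatorname{Var}N(s)\le\Lambda(s)-\Lambda(s)^2/n$, which is the variance under i.i.d. sampling.

**Limitations of the i.i.d. analysis.** Let $n_0=\sum_{i\le n}E_i$. The proof in [10] has two parts. One bounds $\mathbb E[(n+1)/(n_0+1)]$, and this expectation can only decrease under stratification [9]. The other uses exchangeability of the mislabeled scores to obtain positive dependence of the $p$-values [2]. Stratified samples need not have this exchangeability.

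## 3 Method

### 3.1 Conformal Labeling with an offset

**Constructing shifted $p$-values.** For an offset $c\ge0$ and independent uniform variables $U_j$ on $(0,1)$, let
$$q_j=N(S_{n+j})+U_j+c,\qquad \hat p_j=\frac{q_j}{n_0+1}.$$

**Testing with the correction factor.** Following [10], we apply BH at level $\alpha(n+1)/(n_0+1)$, where $\alpha\in(0,1)$. The terms $n_0+1$ cancel, so the rule depends only on the $q_j$ and on
$$L=\alpha(n+1).$$

> **Algorithm 1.** Conformal Labeling with offset $c$
>
> 1. Draw and annotate a stratified calibration set.
> 2. Compute $q_1,\dots,q_m$.
> 3. Find the largest $r\in\{0,\dots,m\}$ with $\#\{j:q_j\le Lr/m\}\ge r$.
> 4. Return $\mathcal R=\{j:q_j\le Lr/m\}$.

We write $\mathrm{FLR}_c$ for its FLR. The case $c=0$ is the algorithm of [10]. It also coincides with conformal selection using the clipped score [11], so our results apply to that method as well.

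### 3.2 Theoretical Analysis

We begin with the failure of the original guarantee. The construction is in Section 4 and the proof is in Appendix A.2.

**Theorem 3.1 (Stratification breaks FLR control).** *There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, $n\ge7/\alpha$ and $m\ge n$, some distribution $P$ and some proportional design with two strata have $\mathrm{FLR}_0\ge1.06\,\alpha$.*

The next theorem limits the inflation and removes it. It is proved in Appendix A.3.

**Theorem 3.2 (Finite-sample FLR control).** *For every $n,m,\alpha,P$ and every stratified design,*
$$\mathrm{FLR}_0\le\frac{e}{e-1}\Big(1+\frac1n\Big)\alpha,\qquad\text{and}\qquad \mathrm{FLR}_c\le\alpha\quad\text{whenever } c\ge\sqrt{2\alpha(n+1)} .$$

**Remark 3.3.** Neither bound depends on the number of strata or on their relation to the score. For a selection of fixed relative size, the offset $\sqrt{2\alpha(n+1)}$ raises the estimated error proportion by $O(n^{-1/2})$.

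An offset of order $\sqrt n$ turns out to be necessary. To state the sharp constant, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\beta\approx0.8399$ be the positive root of $\beta\phi(\beta)=(1-\beta^2)\Phi(\beta)$, and put
$$\Psi(z)=\begin{cases}(1-\beta^2)\Phi(z)/\phi(z),&z<\beta,\\ z,&z\ge\beta.\end{cases}$$
For $\gamma\in(0,1)$ and a standard normal $\xi$, define
$$J(\gamma,\kappa)=\sqrt{\tfrac{1-\gamma}{\gamma}}\;\mathbb E\,\Psi\Big(\kappa\sqrt{\tfrac{1-\gamma}{\gamma}}+\sqrt\gamma\,\xi\Big)-\frac\kappa\gamma,$$
$$\kappa^\star=\sup\{\kappa\ge0:J(\gamma,\kappa)>0\text{ for some }\gamma\}.$$
Since $\Psi>0$, we have $\kappa^\star>0$. Numerical quadrature gives $\kappa^\star\approx0.31$, a value that no proof uses. The following theorem is proved in Appendix A.4.

**Theorem 3.4 (Asymptotically optimal offset).** *Fix $\alpha\in(0,1)$ and use the score-stratified design. Let $n\to\infty$, $m/n\to\infty$ and $c/\sqrt{\alpha(1-\alpha)n}\to\kappa\in[0,\infty)$.*

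1. *If $\kappa>\kappa^\star$, then $\sup_P\mathrm{FLR}_c\le\alpha$ for all large $n$.*
2. *If $\kappa<\kappa^\star$, then $\liminf_n\sqrt n\,\big(\sup_P\mathrm{FLR}_c-\alpha\big)>0$.*

**Remark 3.5.** Part 1 has no remainder term and needs no smoothness or margin condition on $P$. Part 2 shows that the original algorithm fails at every level $\alpha$. It also shows that replacing $U_j$ by $1$, or by any larger constant, does not repair it.

### 3.3 Choice of uncertainty score

The counterexamples contain a group of confident errors. We now show that, under score stratification, such a defect in the score is essentially the only way to lose control. Let $\eta_i=P_i(E=1)$ be the error rate of the $i$-th score stratum. The proof is in Appendix A.5.

**Theorem 3.6 (Monotone scores need no offset).** *Under the score-stratified design, if $\eta_1\le\dots\le\eta_n$, then for all $n,m,\alpha$,*
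$$\mathrm{FLR}_0\le\Big(1+\frac1n\Big)\alpha .$$

**Remark 3.7.** Running the algorithm at level $\alpha n/(n+1)$ then gives FLR at most $\alpha$. The condition holds whenever $P(E=1\mid S=s)$ is nondecreasing in $s$. This includes the oracle score of [10], the conditional error probability given the features. Under i.i.d. calibration, a poor score can only lower power. Under stratified calibration, it can also invalidate the guarantee.

## 4 Example

### 4.1 Setup

Let $\alpha$ be small, $n\ge7/\alpha$, and $\ell=3+\alpha^{1/4}$. Scores are uniform within each of five intervals.

| Score | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|---|
| Label | correct | wrong | wrong | correct | wrong |
| Probability | $\ell/L$ | $2/n$ | $4/n$ | $\ell/L$ | the rest |

The first stratum is $(1,2)$ and contributes two calibration points. Its complement contributes the other $n-2$.

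### 4.2 Results

Each block of correct labels pays for about three calibration errors. BH therefore stops near the sixth calibration error if that error lies beyond the second block, and near the third otherwise.

Let $T_k$ be the value of $\Lambda$ at the $k$-th calibration error. Then $\mathrm{FLR}_0/\alpha$ is approximately the mean of
$$\frac{T_6}{6}\mathbf 1\{T_6\ge6\}+\frac{T_3}{3}\mathbf 1\{T_6<6\}.\tag{1}$$
Let $\Gamma_k$ be the $k$-th arrival of a unit-rate Poisson process. Under i.i.d. calibration, $T_k$ converges to $\Gamma_k$. Since $\mathbb E[\Gamma_3/3\mid\Gamma_6]=\Gamma_6/6$, the limit of (1) has mean $1$.

Under stratification, $T_k$ converges to $2+\Gamma_{k-2}$ for $k\ge3$. Since $\mathbb E[\Gamma_1\mid\Gamma_4]=\Gamma_4/4$, the limit of (1) has mean
$$1+\Big(\frac16-\frac1{12}\Big)\mathbb E(\Gamma_4-4)_+=1+\frac{32}{9}e^{-4}>1.065 .\tag{2}$$
The fallback now compensates for only half of the optimism.

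## 5 Related work

**Conformal inference.** Bates et al. [2] and Jin and Candès [11] established false discovery rate control for BH with conformal $p$-values under exchangeability. Wieczorek [14] studied prediction sets under survey designs. Bhattacharyya and Barber [4] proved that, with fixed group sizes, the coverage loss is at most the largest weight of a calibration point. That weight is $1/n$ in our setting. Theorems 3.1 and 3.4 show that their conclusion does not extend from prediction to selection. Lim [12] showed that BH can exceed its level with weighted conformal $p$-values under covariate shift. Our examples have neither weights nor shift.

**Validity on average.** Barber and Samworth [1] studied independent $p$-values that are valid only on average. They bounded the inflation of BH by $1.93$ and gave an example with inflation $7/6$. Their heterogeneity is among the tests. Ours is in a calibration set shared by all tests, so the $p$-values are dependent and their bound does not apply.

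**Proof techniques.** The leave-one-out treatment of BH is standard. The subadditivity step in Lemma A.2 is related to the Poisson rounding used for submodular functions [5]. The function $\Psi$ is Shepp's solution of the Brownian bridge stopping problem [13, 7]. What we add is the reduction of the worst-case FLR to that problem.

## 6 Conclusion

We studied Conformal Labeling when the user stratifies the calibration set. The FLR guarantee can fail by a constant factor, but that factor is at most about $e/(e-1)$. An offset of order $\sqrt n$ restores control, and for score stratification we identified its optimal constant. With a monotone score, that design needs no offset.

**Limitations.** We have not determined the exact worst-case inflation, or the optimal offset constant over all stratified designs. The lower bound in Theorem 3.4 concerns Algorithm 1 and does not cover every selection procedure. Our test sample is independent of the calibration set, so we do not treat removal of calibration points from a small finite pool. We report no experiments.

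## References

1. R. F. Barber and R. J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465.
2. S. Bates, E. Candès, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. *Ann. Statist.*, 2023.
3. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.
4. A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452.
5. G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
6. H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A*, 1945.
7. E. Ekström and H. Wanntorp. Optimal stopping of a Brownian bridge. *J. Appl. Probab.*, 2009.
8. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
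9. W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
10. H. Huang, W. Liao, H. Xi, H. Zeng, M. Zhao and H. Wei. Provable selective auto-labeling with reliability guarantees. arXiv:2510.14581.
11. Y. Jin and E. Candès. Selection by prediction with conformal p-values. *JMLR*, 2023.
12. R. Lim. Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.
13. L. A. Shepp. Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 1969.
14. J. Wieczorek. Design-based conformal prediction. *Survey Methodology*, 2023.

## A Proofs

We repeatedly use Harris's inequality [8]: a nondecreasing function and a nonincreasing function of the same independent real variables have nonpositive covariance.

### A.1 Two lemmas

Let $D_i=\Lambda(S_i)$ if $E_i=1$, and $D_i=\infty$ otherwise. Since $\Lambda$ is continuous,
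$$\sum_{i\le n}\mathbb P(D_i\le t)=t\qquad\text{for }0\le t\le\Lambda(\infty).\tag{3}$$
Let $T_0=0$. Let $T_k$ be the $k$-th smallest $D_i$ for $1\le k\le n_0$, and $T_k=\Lambda(\infty)$ for $k>n_0$. Extend this sequence to $T(y)$, $y\ge0$, by linear interpolation.

Let $b=Lr/m$ be the threshold of Algorithm 1 after $q_1$ is replaced by $0$. Maximality of $r$ gives
$$b=\frac Lm\big(1+\#\{j\ge2:q_j\le b\}\big)\in(0,L].\tag{4}$$

**Lemma A.1.** *For every stratified design,*
$$\mathrm{FLR}_c=\frac Ln\,\mathbb E\Big[\frac{T((b-c)_+)}{b}\Big].$$

*Proof.* If $1\in\mathcal R$, then $q_1\le b$, because lowering $q_1$ cannot lower the threshold. Conversely, if $q_1\le b$, then $r=mb/L$ is feasible in the original algorithm. Thus $1\in\mathcal R$ exactly when $q_1\le b$, and in that case $|\mathcal R|=mb/L$. By symmetry of the test points,
$$\mathrm{FLR}_c=L\,\mathbb E\big[E_{n+1}\mathbf 1\{q_1\le b\}/b\big].$$
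Condition on everything except the first test pair and $U_1$. This fixes $b$. The event $\{E_{n+1}=1,\ N(S_{n+1})<k\}$ then has probability $T_k/n$, and averaging over $U_1$ gives the linear interpolation. ∎

For $\rho>0$, put
$$x_\rho=\frac{\rho}{1-e^{-\rho}},\qquad M_\rho=\sup_{0\le t\le\Lambda(\infty)}\Big(\frac t{x_\rho}-\#\{i:D_i<t\}\Big).$$
Taking $t=T_k$ and interpolating gives
$$T(y)\le x_\rho(M_\rho+y-1)\qquad\text{for }y\ge1.\tag{5}$$

**Lemma A.2 (Poisson comparison).** *For every stratified design and every $a\ge0$,*
$$\mathbb E(M_\rho-a)_+\le e^{-\rho a}/\rho .$$

*Proof.* Let $f$ be a bounded function on $[0,\Lambda(\infty)]$ with supremum $f^*$. Define
$$\psi(d)=\min\Big\{1,\ f^*-\sup_{t\le d}f(t)\Big\},$$
so that $\psi(\infty)=0$. For a single point $d$, we have $\sup_t(f(t)-\mathbf 1\{d<t\})=f^*-\psi(d)$. For points $d_1\le\dots\le d_k$, we claim that
$$\sup_t\big(f(t)-\#\{i:d_i<t\}\big)\ge f^*-\sum_i\psi(d_i).$$
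This is immediate if every $\psi(d_i)$ equals $1$. Otherwise let $l$ be the first index with $\psi(d_l)<1$. Restricting to $t\le d_l$ bounds the left side below by $f^*-\psi(d_l)-(l-1)$, which proves the claim.

The expectation of $\sum_i\psi(d_i)$ depends only on the mean measure of the points. Hence replacing one random point by a Poisson process with the same mean measure cannot decrease the expected supremum.

Now write $a\vee M_\rho=\sup_t\big(\max\{a,t/x_\rho\}-\#\{i:D_i<t\}\big)$. Replace $D_1,\dots,D_n$ one at a time, conditionally on all other points. By (3), the result is a unit-rate Poisson process $\Pi$. The process $\exp\{\rho(t/x_\rho-\Pi_t)\}$ is a martingale, so
$$\mathbb P\Big(\sup_t(t/x_\rho-\Pi_t)>z\Big)\le e^{-\rho z}.$$
Integrating over $z\ge a$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Use the construction of Section 4 along any sequence with $\alpha\to0$, $n\ge7/\alpha$ and $m\ge n$. The last interval has probability at least $1/7-o(1)$. It suffices to show that $\liminf\mathrm{FLR}_0/\alpha$ is at least the constant in (2).

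The first stratum gives two values $D_i<2$. The other $n-2$ values are i.i.d., with density $1/(n-2)$ on $(2,\Lambda(\infty))$ and their remaining mass at infinity. Since $\Lambda(\infty)\to\infty$, the vector $(T_3,\dots,T_7)$ converges in law to $(2+\Gamma_1,\dots,2+\Gamma_5)$. Also, $\{N(3)\le5\}=\{T_6\ge6\}$ almost surely.

Consider the test points with $j\ge2$, and multiply all counts by $L/m$. Let $B_1,B_2$ be the scaled counts in the two correct blocks. Each has mean $\ell-O(\alpha)$ and variance $O(\alpha)$. Thus each converges to $3$ in probability and exceeds $3$ with probability tending to one.

Let $B(t)$ be the scaled count of wrong test points with $\Lambda(S)\le t$. Daniels' inequality [6], which is the maximal inequality for the backward martingale $B(t)/t$, gives
$$\mathbb P\Big(\sup_{t>0}B(t)/t>\delta\Big)\le \frac{L}{n\delta}\to0\qquad\text{for every }\delta>0.$$
A wrong test point with $q_j\le b$ has $\Lambda(S_{n+j})\le T_{\lceil b\rceil}\le x_1(M_1+b)$. By Lemma A.2, such points contribute $o_P(1)(1+b)$ to (4). Hence $b\le6+o_P(1)$.

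Points in the first correct block have $q_j\le1$, so $b\ge3$ with probability tending to one. There are two cases.

- If $N(3)\le5$, points in the second block have $q_j\le6$. Hence $b=6+o_P(1)$.
- If $N(3)\ge6$, a point in the second block contributes to (4) only if $U_j\le b-6\le o_P(1)$. Hence $b=3+o_P(1)$.

So $T(b)/b$ differs from (1) by $o_P(1)$. Lemma A.1, Fatou's lemma and (2) complete the proof. ∎

### A.3 Proof of Theorem 3.2

Put $b'=b\vee(1+c)$. Since $T(y)=yT_1$ for $y\le1$, inequality (5) gives
$$\frac{T((b-c)_+)}b\le\frac{T(b'-c)}{b'}\le x_\rho\Big(1+\frac{M_\rho-1-c}{b'}\Big).$$
Encode calibration point $i$ by $S_i$ if it is wrong and by $+\infty$ otherwise. These variables are independent. Given the test data and the $U_j$, both $M_\rho$ and $b'$ are nondecreasing in each of them. Harris's inequality and Lemmas A.1 and A.2 therefore give
$$\mathrm{FLR}_c\le\frac Ln\,x_\rho\Big(1+\Big(\frac1\rho-1-c\Big)\mathbb E\frac1{b'}\Big).\tag{6}$$
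Taking $c=0$ and $\rho=1$ proves the first claim.

Now let $c\ge\sqrt{2L}$. If $L\le c$, nothing is selected. Otherwise $L>2$ and $c>2$. It suffices to show $\mathrm{FLR}_c\le\frac Ln(1-\frac1L)$, since $(L-1)/n\le\alpha$.

Suppose first that $L<1+c$. Then $T((b-c)_+)/b\le T_1(1-c/L)$. By (3), $\mathbb P(T_1>t)\le e^{-t}$, so $\mathbb ET_1\le1$ and the bound follows.

Suppose next that $L\ge1+c$, so that $b'\le L$. Take $\rho=\sqrt{2/L}$. Then $1+c-1/\rho\ge1+L\rho/2$, and (6) is at most
$$\frac Ln\,x_\rho\Big(1-\frac\rho2-\frac1L\Big).$$
The bound follows from $1\le x_\rho\le(1-\rho/2)^{-1}$. ∎

### A.4 Proof of Theorem 3.4

**Proof sketch.** At scale $\sqrt n$, the BH cutoff is the last time a time-changed Brownian motion crosses a boundary. We show that the worst time change has no variance on an initial interval and maximal variance afterwards. For that time change, the excess FLR is the value of a stopped Brownian bridge.

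#### The Gaussian problem

Shepp's theorem [13, 7] concerns a Brownian bridge $X$ pinned to $0$ at time $1$. Given $X_u=z$, the largest expected stopped value is $\sqrt{1-u}\,\Psi(z/\sqrt{1-u})$. It is attained by stopping at the first $u'\ge u$ with $X_{u'}\ge\beta\sqrt{1-u'}$.

Let $W$ be a standard Brownian motion. Run time $w$ backwards from $1-\gamma$ to $0$, with payoff $(W_w-\kappa)/(\gamma+w)$. Put $u=\gamma/(\gamma+w)$ and
$$X_u=\sqrt\gamma\,\frac{W_w-\kappa}{\gamma+w}+\frac\kappa{\sqrt\gamma}.$$
This process has mean $(1-u)\kappa/\sqrt\gamma$ and covariance $u(1-u')$ for $u\le u'$. It is thus a Brownian bridge observed on $[\gamma,1]$. Shepp's theorem gives two facts.

**(S1)** The optimal expected payoff is $J(\gamma,\kappa)$, which is therefore nonincreasing in $\kappa$. It is attained at the largest $w\le1-\gamma$ with $W_w-\kappa\ge h(w)$, where
$$h(w)=\beta\sqrt{w(\gamma+w)/\gamma}-\kappa(\gamma+w)/\gamma .$$

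**(S2)** The optimal conditional payoff $V_w(z)$ from the state $W_w=z$ is nondecreasing in $z$, and $\mathbb EV_w(W_w)\le J(\gamma,\kappa)$.

**Lemma A.3.** *Let $v$ be positive, continuous and nondecreasing on $I=[\varepsilon,\bar t]\subseteq[0,1]$, and put $Z_t=W_{v(t)}$. For a continuous function $H$ on $I$, define*
$$\tau(H)=\max\big(\{t\in I:Z_t\ge H(t)\}\cup\{\varepsilon\}\big).$$

*(a) For $\delta>0$, we have $\mathbb E[\tau(H-\delta)-\tau(H+\delta)]\le\delta/\sqrt{v(\varepsilon)}$.*

*(b) Suppose that $\theta$ is continuous, $\theta-v$ is nonnegative and nondecreasing, and $\theta(\bar t)\le1$. Then for $\kappa>\kappa^\star$ and $\tau=\tau(H)$,*
$$\mathbb E\Big[\frac{Z_\tau-\kappa}{\theta(\tau)}\Big]\le0 .$$

*Proof.* (a) The processes $Z+\delta$ and $Z-\delta$ have the same increments, which are independent of their initial values. Their total variation distance is thus at most $2\delta/\sqrt{2\pi v(\varepsilon)}$. The claim follows because $\tau\in[0,1]$.

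(b) Put $\gamma=1-v(\bar t)$, so that $\gamma\ge\theta-v\ge0$ on $I$. If $\gamma=0$, then $\theta=v$, and the claim follows by optional stopping of the backward martingale $W_w/w$. Assume $\gamma>0$.

Fix $s\in I$. On $\{\tau\le s\}$, the time $\tau$ equals the last crossing time computed on $[\varepsilon,s]$. Given $Z_s$, the event $\{\tau\le s\}$ is independent of the path before $s$, and its probability is nonincreasing in $Z_s$. By (S2) and Harris's inequality,
$$\mathbb E\Big[\frac{Z_\tau-\kappa}{\gamma+v(\tau)};\ \tau\le s\Big]\le\mathbb E\big[V_{v(s)}(Z_s)\,\mathbb P(\tau\le s\mid Z_s)\big]\le J(\gamma,\kappa)\,\mathbb P(\tau\le s)\le0.\tag{7}$$
The function
$$\frac{\gamma+v}{\theta}=1+\frac{\gamma-(\theta-v)}{\theta}$$
is positive, continuous and nonincreasing. Its value at $t$ can therefore be written as $\int\mathbf 1\{t\le s\}\,\mu(ds)$ for a finite positive measure $\mu$ on $I$. Integrating (7) against $\mu$ proves the claim. ∎

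#### Locating the cutoff

By a monotone transformation, take $S$ uniform on $(0,n]$, with strata $(i-1,i]$. Put $\sigma^2=\alpha(1-\alpha)$ and $\kappa_n=c/(\sigma\sqrt n)$. For $t\in[0,1]$, define
$$Z_n(t)=\frac{\Lambda(nt)-N(nt)}{\sigma\sqrt n},\qquad h_n(t)=\frac{\Lambda(nt)-\alpha nt}{\sigma\sqrt n},\qquad \Delta_n=Z_n-\kappa-h_n .$$
By Lemma A.1,
$$\mathrm{FLR}_c=\Big(1+\frac1n\Big)\Big(\alpha+\frac{\sigma\,\mathbb EY_n}{\sqrt n}\Big),\qquad Y_n=\frac{\alpha\sqrt n}{\sigma}\Big(\frac{T((b-c)_+)}b-1\Big).\tag{8}$$

Let $G(s)=\frac Lm(1+\#\{j\ge2:S_{n+j}\le s\})$. Since $m/n\to\infty$, we have $\sup_{s\le n}|G(s)-\alpha s|=o_P(\sqrt n)$. The definition of BH gives
$$N(s)+1+c\le G(s)\quad\Longrightarrow\quad b\ge G(s).\tag{9}$$
Let $s^*=\max\{s\in[0,n]:N(s)<b-c\}$ if $b>c$, and $s^*=0$ otherwise. From (4) and (9),
$$N(s^*)+c<b\le G(s^*)<b+1\quad\text{if }b>c,$$
$$N(s)+1+c>G(s)\quad\text{for all }s>s^*.$$
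Put $\hat t=s^*/n$ and $\bar b=(b\vee c)/(\alpha n)$. These inequalities give
$$\bar b=\hat t+o_P(1),\qquad \sup_{t>\hat t}\Delta_n(t)\le o_P(1),\qquad \Delta_n(\hat t)\ge-o_P(1)\ \text{ on }\{b>c\}.\tag{10}$$
The jumps of $N$ have size one, so $\Delta_n(\hat t)=o_P(1)$ on $\{b>c,\ \hat t<1\}$. Finally, $T((b-c)_+)\le\Lambda(s^*)$ gives
$$Y_n\le\frac{Z_n(\hat t)-\kappa_n}{\bar b},\tag{11}$$
with equality when $b\le c$.

#### Proof of part 1

Suppose that $\mathrm{FLR}_c>\alpha$ along a sequence of sample sizes and distributions. By (8), $\liminf\mathbb EY_n\ge0$. We derive a contradiction.

*Step 1: upper tails.* For $z>0$, choose $\rho$ with $x_\rho=1+\sigma z/(\alpha\sqrt n)$. Then $\rho\ge x_\rho-1$. By (5), $T(y)\le T_{\lceil y\rceil}\le x_\rho(M_\rho+y)$ for $y>0$, so $Y_n>z$ implies $M_\rho>c$. Lemma A.2 with $a=c-1/\rho$ gives
$$\mathbb P(Y_n>z)\le e^{1-\rho c}\le e^{1-(1-\alpha)\kappa_nz},$$
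the bound being trivial when $a<0$. Thus $(Y_n)_+$ is bounded in $L^2$.

*Step 2: limits.* By Arzelà–Ascoli, pass to a subsequence on which $\Lambda(nt)/n\to\lambda(t)$ and $\operatorname{Var}Z_n(t)\to v(t)$ uniformly, with continuous limits. The functional central limit theorem gives $Z_n\Rightarrow Z=W\circ v$. On a suitable probability space, we may assume $\|Z_n-Z\|_\infty=o_P(1)$. Define
$$\theta(t)=\frac{\alpha^2t+(1-2\alpha)\lambda(t)}{\sigma^2}.$$
Then $\theta(t)-v(t)=\lim\sum_{i\le nt}(\eta_i-\alpha)^2/(\sigma^2n)$, which is nonnegative and nondecreasing.

If $\lambda(1)<\alpha$, then (9) gives $b=L$ with probability tending to one. Hence $Y_n\to-\infty$ in probability, and Step 1 gives a contradiction.

So assume $\lambda(1)\ge\alpha$. By (10) and the sentence after it, $\lambda(\hat t)=\alpha\hat t+o_P(1)$. Therefore
$$\theta(\hat t)=\hat t+o_P(1)=\bar b+o_P(1).\tag{12}$$
Let $\bar t=\max\{t\le1:\theta(t)\le1\}$. If $\bar t<1$, then $\theta(t)-t$ has a positive minimum on $[\bar t,1]$. Hence $\hat t\le\bar t$ with probability tending to one.

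If $v(\bar t)=0$, then (11) gives $Y_n\le-\kappa+o_P(1)$, again a contradiction. So assume $v(\bar t)>0$.

*Step 3: comparison.* Fix $\kappa'\in(\kappa^\star,\kappa)$ and $d=(\kappa-\kappa')/2$. Choose $\varepsilon<\bar t$ with $w=v(\varepsilon)>0$; we may take $w$ arbitrarily small. On $I=[\varepsilon,\bar t]$, let $H_n=\kappa+h_n$ and $\tau_n=\tau(H_n)$. By (10), for each $\delta>0$,
$$\tau(H_n+\delta)\le\hat t\vee\varepsilon\le\tau(H_n-\delta)$$
with probability tending to one. Lemma A.3(a) is uniform in $H$, so $\hat t\vee\varepsilon=\tau_n+o_P(1)$. By Lemma A.3(b), the variable
$$Q_n=\frac{Z_{\tau_n}-\kappa'}{\theta(\tau_n)}$$
has $\mathbb EQ_n\le0$.

Let $A=\{\max_{t\le\varepsilon}|Z_t|\le d/2\}$. We claim that $Y_n\le Q_n-d+o_P(1)$ on $A$. If $\hat t\ge\varepsilon$, this follows from (11), (12) and $w\le\theta\le1$ on $I$. If $\hat t<\varepsilon$, then $\tau_n=\varepsilon+o_P(1)$ and $\bar b\le\theta(\varepsilon)+o_P(1)$. Since $d/2-\kappa<0$, inequality (11) then gives
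$$Y_n\le\frac{d/2-\kappa}{\theta(\varepsilon)}+o_P(1)\le\frac{Z_\varepsilon-\kappa'-d}{\theta(\varepsilon)}+o_P(1),$$
which proves the claim.

We have $|Q_n|\le(\|Z\|_\infty+\kappa')/w$ and $\mathbb P(A^c)\le2e^{-d^2/(8w)}$. Step 1 and Cauchy–Schwarz give
$$\limsup_n\mathbb EY_n\le-d\,\mathbb P(A)+Cw^{-1}e^{-d^2/(16w)},$$
where $C$ does not depend on $w$. The right side is negative for small $w$, which is the required contradiction. ∎

#### Proof of part 2

Choose $\gamma$ with $J(\gamma,\kappa)>0$, and let $h$ be as in (S1). Choose functions $\tilde h_n\to h$ uniformly on $[0,1-\gamma]$, with Lipschitz constants $o(\sqrt n)$. Put $t_n=1-n^{-1/3}$ and define
$$\Lambda(nt)=\alpha nt+\sigma\sqrt n\,\tilde h_n(t-\gamma)\qquad\text{for }\gamma\le t\le t_n .$$
For $s<\gamma n$, put $\Lambda(s)=(\Lambda(\gamma n)-\gamma n+s)_+$. For $s>nt_n$, continue with slope $1$. For large $n$, we have $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Thus $P(E=1\mid S=s)=\Lambda'(s)$ defines a distribution.

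All but $O(1)$ of the strata below $\gamma n$ have error rate $0$ or $1$. Between $\gamma n$ and $nt_n$, the error rates tend uniformly to $\alpha$. Hence we may assume that $Z_n(t)\to Z_t=W_{(t-\gamma)_+}$ uniformly in probability.

We have $h_n(1)\to\infty$, and $h_n(\gamma-\delta)\to-\infty$ for every small $\delta>0$. By (10), $\gamma-\delta\le\hat t<1$ with probability tending to one. Also, $h_n(t)=h(t-\gamma)+o(1)$ uniformly on $[\gamma,t_n]$, and $h_n(t)\ge h(t-\gamma)-o(1)$ on $[t_n,1]$.

Take $I=[\varepsilon,1]$ with $\varepsilon>\gamma$, and $H(t)=\kappa+h(t-\gamma)$. By (10) and continuity of $Z$, with probability tending to one,
$$\tau(H+\delta)\wedge t_n\le\hat t\vee\varepsilon\le\tau(H-\delta).$$
Apply Lemma A.3(a), let $\delta\downarrow0$, and then let $\varepsilon\downarrow\gamma$. This shows that $\hat t\to\gamma+\omega$ in probability, where $\omega$ is the optimal time in (S1).

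By (3), an interval of length $a$ in $[0,\Lambda(n)]$ contains no $D_i$ with probability at most $e^{-a}$. Hence $\max_k(T_{k+1}-T_k)=O_P(\log n)$. On $\{b>c,\ \hat t<1\}$, we have $\Lambda(s^*)=T_{\lceil b-c\rceil}$ and $N(s^*)=\lceil b-c\rceil-1$. So (11) is an equality up to $o_P(1)$, and
$$Y_n\to\frac{W_\omega-\kappa}{\gamma+\omega}\qquad\text{in probability.}$$

It remains to control the negative parts. Since $\Lambda(n)\ge L$ for large $n$,
$$T(y)\ge y-2-\sigma\sqrt n\,\|Z_n\|_\infty\qquad\text{for }0\le y\le L.$$
There are no errors below $s_0=(1-\alpha)\gamma n/2$. By (9) and a Chernoff bound, $b\ge\alpha s_0/2$ outside an event whose probability is exponentially small in $m$. Outside that event, $Y_n\ge-C(1+\|Z_n\|_\infty)$. On it, $Y_n\ge-\alpha\sqrt n/\sigma$.

Doob's inequality bounds $\|Z_n\|_\infty$ in $L^2$, so $(Y_n)_-$ is uniformly integrable. Fatou's lemma gives $\liminf\mathbb EY_n\ge J(\gamma,\kappa)>0$, and (8) completes the proof. ∎

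### A.5 Proof of Theorem 3.6

Take $S$ uniform on $(0,n]$, and condition on the test data and the $U_j$. In this proof, indices $i>n$ denote artificial calibration points with $E_i=\eta_i=1$ and $S_i=i$. They leave $b$ unchanged and keep the sequence $\eta_i$ nondecreasing.

Let $\nu_k$ be the index of the $k$-th calibration error, with $\nu_0=0$, and let $\zeta_k=S_{\nu_k}$. Define
$$g_l=\sum_{\nu_{l-1}<i\le\nu_l}\eta_i,\qquad A_k=\frac{g_1+\dots+g_k}{k}.$$
Then $T_k\le kA_k$, and linear interpolation gives
$$\frac{T(b)}b\le A_1+\sum_{k\ge1}w_k\,(A_{k+1}-A_k),\qquad w_k=\min\big\{1,\ (k+1)(1-k/b)_+\big\}.\tag{13}$$
Only the terms with $k<L$ can be nonzero. By Lemma A.1, it suffices to show that $\mathbb EA_1=1$ and that each summand has nonpositive mean.

*Step 1: a gap identity.* Write $K_j=E_1+\dots+E_j$. Then
$$1-g_l=\sum_i(E_i-\eta_i)\mathbf 1\{K_{i-1}=l-1\},$$
so $\mathbb Eg_l=1$ and $\mathbb EA_k=1$. Let $l\le k+1$. On $\{\nu_{k+1}\le j\}=\{K_j\ge k+1\}$, only indices $i\le j$ contribute to this sum. Integrating out $E_i$ in the $i$-th term gives
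$$\begin{aligned}\mathbb E[1-g_l;\ \nu_{k+1}\le j]&=\sum_{i\le j}\eta_i(1-\eta_i)\,\mathbb P(K_{i-1}=l-1,\ K_j-E_i=k)\\&=\mathbb E[1-\eta_{\nu_l};\ K_j=k+1].\end{aligned}$$
Because $\eta$ is nondecreasing, the last expression is nonincreasing in $l$. Since $A_{k+1}-A_k=\sum_{l\le k}(g_{k+1}-g_l)/(k(k+1))$, we obtain
$$\mathbb E[A_{k+1}-A_k;\ \nu_{k+1}\le j]\ge0\qquad\text{for every }j.\tag{14}$$

*Step 2: monotonicity of the weights.* For $z>k$, the event $\{q_j\le z\}$ depends on the calibration set only through
$$N(S_{n+j})\vee(k-1)=k-1+\#\{l\ge k:\zeta_l<S_{n+j}\}.$$
Hence $b\vee k$, and with it $w_k$, is a nondecreasing function of $(\zeta_k,\zeta_{k+1},\dots)$.

Given $\nu_{k+1}=j$, the score $\zeta_k$ is independent of $(\zeta_{k+1},\zeta_{k+2},\dots)$. The latter sequence is stochastically increasing in $j$, as one sees by using the same draws in later strata. The conditional law of $\nu_k$ has weights proportional to
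$$\mathbb P(\nu_k=i)\prod_{i<l<j}(1-\eta_l),\qquad i<j.$$
Increasing $j$ multiplies the existing weights by a common factor and adds weights at larger indices. Thus $\zeta_k$ is also stochastically increasing in $j$. It follows that $\varphi(j)=\mathbb E[w_k\mid\nu_{k+1}=j]$ is nondecreasing on the support of $\nu_{k+1}$.

*Step 3: conclusion.* Given $\nu_{k+1}$, the difference $A_{k+1}-A_k$ is a nonincreasing function of $\zeta_k$. Harris's inequality gives
$$\mathbb E[w_k(A_{k+1}-A_k)]\le\mathbb E[\varphi(\nu_{k+1})(A_{k+1}-A_k)].$$
The variable $\varphi(\nu_{k+1})$ is a constant minus a nonnegative combination of the indicators $\mathbf 1\{\nu_{k+1}\le j\}$. By (14) and $\mathbb E[A_{k+1}-A_k]=0$, the right side is nonpositive. So (13) gives $\mathbb E[T(b)/b]\le1$, and $\mathrm{FLR}_0\le L/n=(1+1/n)\alpha$. ∎
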